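\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\y}{\mathbf y}
\newcommand{\p}{\mathbf p}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rare}{\rightsquigarrow}

\begin{document}

\title{From Binary to Poisson: A Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Bykhovskaya and Meddahi that the number of successes in a large panel of interacting rare binary events converges to a Poisson autoregression. Panels of all sizes and their limit are built from the same Poisson processes, one per date. At each date the binary count then equals the Poisson count once the panel is large enough, because a fine partition separates finitely many points. One argument covers the linear, nonlinear, and network models. It uses no Poisson limit theorem, generating functions, or moment bounds, and it removes the moment, Lipschitz, and contraction hypotheses of the original statements.
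\end{abstract}

\maketitle

\section{Introduction}

Many count series in economics and finance are totals of binary outcomes. A monthly number of defaults, for instance, is a sum over many borrowers, each unlikely to default and each affected by earlier defaults of the others. Such series are often described by a Poisson autoregression, in which the count is conditionally Poisson and its intensity depends on past counts and intensities \citep{ferland2006,fokianos2009}. \citet{bm2026} derive this description from the behavior of the individual units. They introduce generalized autoregressive binary (GAB) panels and prove that, as the number of units $N$ grows and successes become rare, the total number of successes converges to a Poisson autoregression. Their Theorem 4 treats linear interactions, Theorem 9 nonlinear interactions with several lags, and Theorem 10 networks.

Their proof, the only one we are aware of, works with distributions. It expands a generating function to obtain a Poisson limit theorem with random probabilities. An induction over time then carries joint convergence in law, convergence of means, and smallness of the largest probability. Each step needs a conditional version of the limit theorem to attach the new count to the past. Remainders are controlled through their means, which in the nonlinear model requires uniform integrability.

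We give a proof that works with one realization at a time. At each date, scatter the points of a unit-rate Poisson process on the half-line. Assign the units consecutive intervals, of length $-\log(1-p)$ for a unit with success probability $p$, and record a success whenever an interval contains a point. This reproduces the binary panel exactly. As $N$ grows, the intervals shrink and their total length approaches the limiting intensity $\lambda_t$. Eventually each point in $(0,\lambda_t]$ has an interval to itself, so the number of successes \emph{equals} the number of these points. The next date is then reached by taking ordinary limits of real numbers in the recursion for the probabilities. Joint convergence over several dates is automatic, and no expectation has to be estimated. The only probabilistic tools are the definition of a Poisson process and, for random initial conditions, Skorokhod's representation theorem.

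The ingredients of the construction are classical. \citet{fokianos2009} write a Poisson autoregression in terms of one Poisson process per date. Matching a Bernoulli variable with a Poisson variable of mean $-\log(1-p)$ is the device of \citet{serfling1975,serfling1978}; see also \citet[Section 2.1]{novak2019}. Comparing dependent events with a Poisson process through their accumulated conditional probabilities goes back to \citet{freedman1974} and \citet{brown1983}. Driving a sequence of models and their limit by common Poisson processes is standard in the theory of random time changes \citep{ek1986}, and \citet{khabou2026} use it for mean-field limits of network Poisson autoregressions. In the latter paper the units are already Poisson and the limiting intensity is deterministic, whereas here the units are binary and the intensity stays random. From \citet{bm2026} we keep the induction over time and the idea of following, term by term, the sum and the maximum of the probabilities. Our contribution is to combine these ideas so that the induction becomes deterministic.

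Section \ref{sec_setting} describes the binary models. Section \ref{sec_aggregation} states the aggregation theorem, compares it with the original statements, and treats stationary initial conditions. Section \ref{sec_conclusion} closes with open questions. The proofs are collected in the appendices.

\section{Setting}\label{sec_setting}

Fix a number of lags $s\geq1$. For each $N$, the panel consists of outcomes $\y_t=(y_{1,t},\ldots,y_{N,t})^{\T}\in\{0,1\}^N$ and probabilities $\p_t=(p_{1,t},\ldots,p_{N,t})^{\T}\in[0,1]^N$, indexed by integers $t>-s$. We suppress their dependence on $N$. The initial probabilities $\p_{1-s},\ldots,\p_0$ are given and may be random. For every $t>-s$, conditionally on the initial probabilities and on all outcomes before $t$,
\begin{equation}\label{eq_y}
y_{1,t},\ldots,y_{N,t}\text{ are independent and }y_{i,t}\sim \mathrm{Bernoulli}(p_{i,t}).
\end{equation}
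For $t\geq1$, the vector $\p_t$ is a function of the previous $s$ outcome and probability vectors, specified in the examples below. These rules determine the law of the panel. We denote the aggregates and the vector of their lags by
\begin{gather*}
X_t(N)=\sum_{i=1}^N y_{i,t},\qquad \lambda_t(N)=\sum_{i=1}^N p_{i,t},\\
Z_t(N)=\bigl(X_{t-1}(N),\ldots,X_{t-s}(N),\lambda_{t-1}(N),\ldots,\lambda_{t-s}(N)\bigr)^{\T}.
\end{gather*}

\subsection{Examples}\label{sec_examples}
The three specifications below are those of \citet{bm2026}, under weaker restrictions. With each we list the function $F$ that will govern the limiting intensity. The constants $\kappa>0$, $C<\infty$, and $\beta,\beta_\tau,\gamma\geq0$ do not depend on $N$, while objects indexed by $i$ may. Throughout, $0\leq c_i,a_i\leq C$ and $\frac1N\sum_i c_i\to\bar c$. If the formula for $p_{i,t}$ returns a value above one, that value is capped at one.

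\medskip
\noindent{\bf Example 1:} Interactive model. Here $s=1$ and
\begin{equation}\label{eq_linear}
p_{i,t}=\frac{c_i}{N}+\frac{a_i}{N^\kappa}y_{i,t-1}+\beta p_{i,t-1}+\frac{\gamma_i}{N}X_{t-1}(N),
\end{equation}
where $0\leq\gamma_i\leq C$ and $\frac1N\sum_i\gamma_i\to\bar\gamma$. Set $F(x,\ell)=\bar c+\bar\gamma x+\beta\ell$.

\medskip
\noindent{\bf Example 2:} Nonlinear interactive model. Here $s$ is arbitrary and
\begin{equation}\label{eq_nonlinear}
\begin{split}
p_{i,t}={}&\frac{c_i}{N}+\frac{1}{N^\kappa}f_{\alpha,i}(y_{i,t-1},\ldots,y_{i,t-s})+\sum_{\tau=1}^s\beta_\tau p_{i,t-\tau}\\
&+f_{\gamma,i}\bigl(Z_t(N)/N\bigr)+\frac1N\boldsymbol\gamma_i^{\T}f_\gamma\bigl(Z_t(N)\bigr).
\end{split}
\end{equation}
We assume that $0\leq f_{\alpha,i}(y_1,\ldots,y_s)\leq C\sum_\tau y_\tau$. Each $f_{\gamma,i}:[0,1]^{2s}\to\R_+$ vanishes at the origin and is twice continuously differentiable, with first and second partial derivatives at most $C$ in absolute value. The function $f_\gamma:\R_+^{2s}\to\R_+^k$ is continuous, and $\boldsymbol\gamma_i\in\R_+^k$ satisfies $\|\boldsymbol\gamma_i\|_1\leq C$. Finally, $\frac1N\sum_i\boldsymbol\gamma_i\to\bar{\boldsymbol\gamma}$ and $\frac1N\sum_i\nabla f_{\gamma,i}(0)\to\bar{\mathbf f}$. For $z=(x_1,\ldots,x_s,\ell_1,\ldots,\ell_s)^{\T}\in\R_+^{2s}$, set
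\[
F(z)=\bar c+\sum_{\tau=1}^s\beta_\tau\ell_\tau+z^{\T}\bar{\mathbf f}+\bar{\boldsymbol\gamma}^{\T}f_\gamma(z).
\]
This function is nonnegative, since $f_{\gamma,i}\geq0=f_{\gamma,i}(0)$ forces $\nabla f_{\gamma,i}(0)\in\R_+^{2s}$. Example 1 is the case $s=k=1$, $f_{\alpha,i}(y)=a_iy$, $f_{\gamma,i}=0$, $f_\gamma(x,\ell)=x$.

\medskip
\noindent{\bf Example 3:} Network model. Here $s=1$ and
\begin{equation}\label{eq_network}
p_{i,t}=\frac{c_i}{N}+\frac{a_i}{N^\kappa}y_{i,t-1}+\beta p_{i,t-1}+\gamma\sum_{j=1}^N W_{ij}y_{j,t-1},
\end{equation}
where $W$ is a nonnegative $N\times N$ matrix whose columns sum to one and $\max_{i,j}W_{ij}\to0$. Set $F(x,\ell)=\bar c+\gamma x+\beta\ell$.

\section{Aggregation}\label{sec_aggregation}

We first define the limit. Let $(\lambda_{1-s},\ldots,\lambda_0)$ be a random vector in $\R_+^s$. The \emph{Poisson autoregression} with this initial vector and intensity function $F$ is the process $[X_t,\lambda_t]_{t>-s}$ defined by two rules. First, conditionally on the initial vector and on all counts before $t$, the count $X_t$ is Poisson with mean $\lambda_t$. Second,
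\begin{equation}\label{eq_lambda}
\lambda_t=F(X_{t-1},\ldots,X_{t-s},\lambda_{t-1},\ldots,\lambda_{t-s}),\qquad t\geq1.
\end{equation}

\begin{theorem}\label{th_main}
Let the panel follow any of Examples 1--3, with initial probabilities such that
\begin{equation}\label{eq_initial}
\bigl(\lambda_{1-s}(N),\ldots,\lambda_0(N)\bigr)\xrightarrow[N\to\infty]{d}(\lambda_{1-s},\ldots,\lambda_0),
\qquad \max_{-s<\tau\leq0}\max_{i}p_{i,\tau}\xrightarrow[N\to\infty]{p}0.
\end{equation}
Then the finite-dimensional distributions of $[X_t(N),\lambda_t(N)]_{t>-s}$ converge to those of the Poisson autoregression \eqref{eq_lambda}. Moreover, all panels and the limit can be constructed on one probability space so that, almost surely, for every $t>-s$,
\begin{equation}\label{eq_pathwise}
\lambda_t(N)\to\lambda_t,\qquad \max_i p_{i,t}\to0,\qquad X_t(N)=X_t\ \text{ for all large }N.
\end{equation}
\end{theorem}

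How large $N$ must be in \eqref{eq_pathwise} depends on $t$ and on the realization.

Applied to Examples 1, 2, and 3, Theorem \ref{th_main} contains Theorems 4, 9, and 10 of \citet{bm2026}, respectively. Their various bounds are absorbed into the single constant $C$, and under their parameter restrictions the cap at one is inactive for large $N$. Several of their hypotheses are not needed. All three of their theorems assume convergence of the initial means $\E\lambda_\tau(N)$. Their Theorem 9 also assumes that $f_\gamma$ is Lipschitz and vanishes at the origin, and it imposes a contraction inequality on the coefficients. In their Theorem 10, $W$ is a row-normalized adjacency matrix that is doubly stochastic and has out-degrees at least $d\log N$ for some $d>0$. Its entries are therefore at most $1/(d\log N)$, so it falls under Example 3. The minimum out-degree may in fact diverge at any speed.

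\begin{remark}\label{rem_means}
The original proof also yields convergence of means, which can be recovered from \eqref{eq_pathwise}. Suppose that $\E\lambda_\tau(N)\to\E\lambda_\tau<\infty$ for $\tau\leq0$ and, in Example 2, that $f_\gamma$ is Lipschitz. Summing the recursion over $i$ gives $\lambda_t(N)\leq K(1+\|Z_t(N)\|_1)$ with $K$ independent of $N$. Also $\E X_t(N)=\E\lambda_t(N)$ and $\E X_t=\E\lambda_t$. If the means converge to finite limits $\E\lambda_\tau$ at all dates $\tau<t$, then the upper bound converges almost surely and in $L^1$, so generalized dominated convergence gives $\E\lambda_t(N)\to\E\lambda_t<\infty$. By induction this holds for all $t$.
\end{remark}

A leading case of \eqref{eq_initial} is a panel started from its stationary law. \citet[Proposition 8]{bm2026} verify the condition in this case through second-moment estimates and a functional equation for a generating function. It also follows from Theorem \ref{th_main}, by comparison with the panel started at zero.

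\begin{proposition}\label{prop_stationary}
In Example 1, let $\beta+\gamma_i\leq\bar C<1$ for all $i$ and $N$. For each large $N$, let $(\y_t^*,\p_t^*)$ be a strictly stationary solution, and write $\lambda_t^*(N)=\sum_i p_{i,t}^*$. Then $\max_i p_{i,0}^*\xrightarrow{p}0$, and there is a random variable $\lambda^*$ such that
\[
\lambda_0^*(N)\xrightarrow[N\to\infty]{d}\lambda^*,\qquad \E\lambda_0^*(N)\xrightarrow[N\to\infty]{}\E\lambda^*=\frac{\bar c}{1-\beta-\bar\gamma}.
\]
\end{proposition}

\section{Conclusion}\label{sec_conclusion}

Once the binary panel and the Poisson autoregression are driven by the same points, aggregation rests on two deterministic facts. Short intervals separate finitely many points, and the recursion turns uniformly small probabilities with a convergent sum into probabilities of the same kind. Only the second fact involves the model, so a new specification can be handled by checking Lemma \ref{lem_update} for it.

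Like the original theorems, Theorem \ref{th_main} concerns finitely many dates and gives no rate. Inference with $N$ and the sample length growing together would require a bound on the first date at which the two coupled counts differ. Another open direction is conditional dependence across units, which the interval construction does not cover.

\appendix

\section{Proofs: Aggregation}\label{app_aggregation}

For a sequence of vectors $\mathbf v\in\R_+^N$, one for each $N$, and a number $\ell\in\R_+$, write
\[
\mathbf v\rare\ell\qquad\text{if}\qquad \sum_{i=1}^N v_i\to\ell\quad\text{and}\quad\max_i v_i\to0.
\]
Let $\Pi\subset(0,\infty)$ be a set such that $\Pi(\ell):=\#\bigl(\Pi\cap(0,\ell]\bigr)$ is finite for every $\ell$. Given $\p\in[0,1]^N$, lay intervals $J_1,\ldots,J_N$ of the form $(a,b]$ end to end, starting at $0$, with $J_i$ of length $-\log(1-p_i)$. Define
\[
y_i(\p,\Pi)=\begin{cases}1,&\text{if }J_i\text{ contains a point of }\Pi,\\ 0,&\text{otherwise.}\end{cases}
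\]
In the degenerate case $p_i=1$, let $J_i$ be empty and set $y_i(\p,\Pi)=1$ instead. The two lemmas below involve no randomness.

\begin{lemma}\label{lem_count}
If $\p\rare\ell$ and $\ell\notin\Pi$, then $\sum_i y_i(\p,\Pi)=\Pi(\ell)$ for all large $N$.
\end{lemma}

\begin{proof}
For large $N$ we have $m:=\max_i p_i<1$ and $p_i\leq-\log(1-p_i)\leq p_i/(1-m)$. Hence the total length of the intervals tends to $\ell$ and the largest length tends to $0$. Some neighborhood of $\ell$ contains no point of $\Pi$. So, for large $N$, the points of $\Pi$ covered by the intervals are exactly those of the finite set $\Pi\cap(0,\ell]$. Once the intervals are shorter than every gap between these points, no two of the points share an interval.
\end{proof}

\begin{lemma}\label{lem_update}
In any of Examples 1--3, fix $t\geq1$ and, for each $N$, values of the lagged outcomes and probabilities. Suppose that $X_{t-\tau}(N)\to x_\tau<\infty$ and $\p_{t-\tau}\rare\ell_\tau$ for $\tau=1,\ldots,s$. Then $\p_t\rare F(z)$, where $z=(x_1,\ldots,x_s,\ell_1,\ldots,\ell_s)^{\T}$.
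\end{lemma}

\begin{proof}
Write $Z=Z_t(N)$, so that $Z\to z$. Every term in \eqref{eq_linear}--\eqref{eq_network} is nonnegative and has one of the following forms.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l@{\qquad}l@{\qquad}l}
\hline
\text{Term}&\text{Bound for all }i&\text{Limit of the sum over }i\\
\hline
c_i/N& C/N&\bar c\\
N^{-\kappa}f_{\alpha,i}(y_{i,t-1},\ldots,y_{i,t-s})& CsN^{-\kappa}&0\\
\beta_\tau p_{i,t-\tau}&\beta_\tau\max_j p_{j,t-\tau}&\beta_\tau\ell_\tau\\
f_{\gamma,i}(Z/N)& C\|Z\|_1/N& z^{\T}\bar{\mathbf f}\\
\boldsymbol\gamma_i^{\T}f_\gamma(Z)/N& C\|f_\gamma(Z)\|_\infty/N&\bar{\boldsymbol\gamma}^{\T}f_\gamma(z)\\
\gamma\sum_j W_{ij}y_{j,t-1}&\gamma\|Z\|_1\max_{j,j'}W_{jj'}&\gamma x_1\\
\hline
\end{array}
\]
In the second row the sum is at most $CN^{-\kappa}\|Z\|_1$. The fourth row uses Taylor's formula, $|f_{\gamma,i}(Z/N)-Z^{\T}\nabla f_{\gamma,i}(0)/N|\leq C\|Z\|_1^2/N^2$. The fifth uses continuity of $f_\gamma$, and the sixth uses $\sum_iW_{ij}=1$. All bounds in the middle column tend to zero, so $\max_i p_{i,t}\to0$ and the cap is eventually inactive. In each example the relevant limits in the last column add up to $F(z)$.
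\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
Suppose first that the initial conditions of all panels and of the limit are defined on one probability space and that
\begin{equation}\label{eq_initial_as}
\p_\tau\rare\lambda_\tau\quad\text{almost surely},\qquad -s<\tau\leq0.
\end{equation}
For deterministic initial conditions this is just \eqref{eq_initial}.

\emph{Construction.} Let $\Pi_t$, $t>-s$, be unit-rate Poisson processes on $(0,\infty)$, independent of one another and of the initial conditions. For all $N$ at once, and successively in $t$, set
\[
y_{i,t}=y_i(\p_t,\Pi_t),\qquad X_t=\Pi_t(\lambda_t),
\]
where for $t\geq1$ the vector $\p_t$ is given by the recursion of the model and $\lambda_t$ by \eqref{eq_lambda}. Let $\G_{t-1}$ be the $\sigma$-field generated by all initial conditions and by $\Pi_\tau$, $\tau<t$. Then $\p_t$ and $\lambda_t$ are $\G_{t-1}$-measurable, while $\Pi_t$ is independent of $\G_{t-1}$. Conditionally on $\G_{t-1}$, the disjoint intervals $J_i$ therefore contain independent numbers of points, and for $p_{i,t}<1$ the interval $J_i$ contains none with probability $e^{\log(1-p_{i,t})}=1-p_{i,t}$. Thus \eqref{eq_y} holds and each panel has the required law. Under the same conditioning $X_t$ is Poisson with mean $\lambda_t$, so $[X_t,\lambda_t]$ is the required Poisson autoregression. Finally, a Poisson process almost surely misses any given point, so $\lambda_t\notin\Pi_t$ almost surely.

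\emph{Induction.} Fix a realization for which \eqref{eq_initial_as} holds and $\lambda_t\notin\Pi_t$ for all $t$. We claim that for every $t>-s$,
\[
\p_t\rare\lambda_t\qquad\text{and}\qquad X_t(N)=X_t\ \text{ for all large }N.
\]
Assume both statements at all dates before $t$. The first statement at date $t$ is \eqref{eq_initial_as} if $t\leq0$, and it follows from Lemma \ref{lem_update} and \eqref{eq_lambda} if $t\geq1$. The second then follows from Lemma \ref{lem_count}. This proves \eqref{eq_pathwise}, and almost sure convergence implies convergence of the finite-dimensional distributions.

\emph{Random initial conditions.} It remains to arrange \eqref{eq_initial_as}. Let $V_N\in\R^{2s}$ list the $s$ sums and the $s$ maxima of the initial probability vectors. By \eqref{eq_initial}, $V_N$ converges in distribution to $V=(\lambda_{1-s},\ldots,\lambda_0,0,\ldots,0)$. Skorokhod's representation theorem \citep[Theorem 6.7]{billingsley1999} states that random vectors with $V_N\xrightarrow{d}V$ can be redefined on one probability space, each with its original law, so that $V_N\to V$ almost surely. Do so, and on an extension of that space draw the initial probabilities of the $N$th panel from their conditional law given $V_N$. They have their original law, and their sums and maxima are almost surely the coordinates of $V_N$. Hence \eqref{eq_initial_as} holds.
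\end{proof}

\section{Proofs: Stationary Initial Conditions}\label{app_stationary}

\begin{proof}[Proof of Proposition \ref{prop_stationary}]
Put $\rho=\beta+\bar\gamma<1$ and $\mu=\bar c/(1-\rho)$. Take $N$ so large that $C/N+CN^{-\kappa}+\bar C\leq1$, which makes the cap inactive. Let $(\y_t,\p_t)_{t\geq0}$ be the panel started from $\p_0=0$, and let $[X_t,\lambda_t]$ be its limit from Theorem \ref{th_main}, so that $\lambda_0=0$ and $\E\lambda_t=\mu(1-\rho^t)$. Summing \eqref{eq_linear} over $i$ and using $\E y_{i,t-1}=\E p_{i,t-1}$ gives, as $N\to\infty$,
\[
\E\lambda_t(N)=\bar c+o(1)+\bigl(\rho+o(1)\bigr)\E\lambda_{t-1}(N).
\]
The same relation holds for the stationary panel, whose mean is finite and does not depend on $t$. Therefore $\E\lambda_t(N)\to\mu(1-\rho^t)$ and $\E\lambda_t^*(N)\to\mu$.

We couple the two panels as in the uniqueness proof of \citet{bm2026}. For $t\geq0$, take i.i.d.\ uniform variables $u_{i,t}$ on $[0,1]$, independent of $\p_0^*$, and let unit $i$ of either panel succeed when $u_{i,t}$ is at most its success probability. The coefficients in \eqref{eq_linear} are nonnegative, so $p_{i,t}\leq p_{i,t}^*$ for all $i$ and $t$ by induction. Consequently,
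\begin{equation}\label{eq_distance}
\E\sum_{i=1}^N|p_{i,t}^*-p_{i,t}|=\E\lambda_t^*(N)-\E\lambda_t(N)\xrightarrow[N\to\infty]{}\mu\rho^t.
\end{equation}
Theorem \ref{th_main} and bounded convergence give $\E\max_i p_{i,t}\to0$. By \eqref{eq_distance} and stationarity, $\limsup_N\E\max_i p_{i,0}^*\leq\mu\rho^t$ for every $t$. Hence $\max_i p_{i,0}^*\xrightarrow{p}0$.

The variables $\lambda_0^*(N)$ have bounded means and are therefore tight. Let $\lambda^*$ be any subsequential limit in distribution. Since $\lambda_t(N)\xrightarrow{d}\lambda_t$, stationarity and \eqref{eq_distance} give
\[
|\E h(\lambda^*)-\E h(\lambda_t)|\leq\mu\rho^t
\]
for every bounded $1$-Lipschitz function $h$. Thus $\lambda_t\xrightarrow{d}\lambda^*$ as $t\to\infty$. In particular, the law of $\lambda^*$ does not depend on the subsequence, so $\lambda_0^*(N)\xrightarrow{d}\lambda^*$. Taking $h(x)=\min(x,M)$ on $\R_+$ and letting $M\to\infty$, then $t\to\infty$, shows that $\E\lambda^*=\mu$.
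\end{proof}

\end{document}
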